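# Stateless Online Assignment with Value Forecasts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher can serve guaranteed contracts without keeping any state by computing an allocation plan from a forecast. Known guarantees need the forecast to be sampled from the true supply, or to resemble it visit by visit. We show that it is enough for the forecast to predict *the value of the offline optimum*.

We consider fractional assignment to $n$ contracts, with convex costs, total supply at most one, and a unit penalty for underdelivery. If the forecast predicts the optimal cost to within $\varepsilon$ for every demand vector, then some stateless plan is within $O((\varepsilon\log n)^{1/3})$ of optimal on the true supply, in any arrival order. For small $\varepsilon$ and $\varepsilon^{-2}\le n\le e^{1/\varepsilon}$, no stateless plan achieves a better order. When there are no costs, the forecast can meet the demands, and it has small relative error in Hall's conditions, the loss improves to a square root. We determine this loss up to a logarithmic factor. As an application to the problem without costs, exact counts of all $k$-wise audience overlaps do not help any online algorithm beat $1-1/e$ when $k=o(\sqrt n)$, but give a nearly optimal stateless plan for some $k=O(\sqrt{n\log\log n})$.

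**Keywords:** Online Matching, Guaranteed Delivery, Forecast Error

## 1. INTRODUCTION

A publisher of display advertising uses its forecast twice. When contracts are sold, it asks whether a proposed set of guarantees can be met, and at what cost. When users arrive, it must decide which advertisement each one sees. For the second task, Vee, Vassilvitskii and Shanmugasundaram [20] introduced the *compact allocation plan*. One solves the forecast problem offline and keeps one dual value per contract. Each server then handles each visit using only these values, with no counters and no communication.

The two tasks appear to need very different forecasts. Selling depends only on aggregate values. Serving is done one visit at a time, and a visit may be eligible for any of $2^n$ sets of contracts. The analysis in [20] assumes that the forecast is sampled from the true future supply. Its authors remark, without a formal statement, that their methods also tolerate a small multiplicative bias or random noise.

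A forecast produced by a statistical model need not be of either kind. It may describe individual users badly and still answer every selling question well. The optimal duals of such a forecast can be useless. Take one contract with demand $1/2$ and one unit of supply, where serving a fraction $x$ is forecast to cost $x/2+\varepsilon x^2/2$. The optimal dual is $1/2+\varepsilon/2$. If the true cost is higher by $\varepsilon x$, every optimal value was predicted to within $\varepsilon$, and yet the plan delivers nothing.

We ask whether a forecast that is good enough for selling is always good enough for serving, if the plan is chosen more carefully.

### 1.1 Online allocation with value forecast

Call a forecast *$\varepsilon$-accurate* if it predicts the offline optimum to within $\varepsilon$ for every demand vector. Here supply is scaled to be at most one, and each unit of underdelivery costs one. Nothing else relates the forecast to the truth, and the two may have no visit in common.

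**General assignment.** For arbitrary convex feasible sets and costs, there is a stateless plan with regret $O((\varepsilon\log n)^{1/3})$ (Theorem 1). It is a lottery over $n+2$ price vectors. For small $\varepsilon$ and $n\ge\varepsilon^{-2}$, stateless plans can be forced to have regret $\Omega(\min\{1,(\varepsilon\log n)^{1/3}\})$ (Theorem 4). Thus stateless plans can guarantee vanishing regret as $n$ grows exactly when $\varepsilon=o(1/\log n)$.

**Well-structured objectives.** For the separable objectives of [20], the same upper bound holds with one number per contract, found by one convex program (Theorem 2).

**Pure allocation.** Suppose there are no costs, the forecast can meet the demands, and it predicts the supply available to each set of contracts within a factor $1\pm\varepsilon$. Let $H$ be one plus the demand-weighted average of the logarithm of the supply-to-demand ratio. Then one weight per contract delivers all but an $\tilde O(\sqrt{\varepsilon H})$ fraction of the demand, with no other dependence on $n$ (Theorem 3). For $\log(1/\varepsilon)\lesssim H\lesssim1/\varepsilon$, stateless plans can be forced to miss an $\Omega(\sqrt{\varepsilon H})$ fraction (Theorem 5).

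**Overlap counts.** In pure allocation, suppose the forecast reports the exact common audience of every set of at most $k$ contracts. For $k=o(\sqrt n)$ this does not improve the ratio $1-1/e$, even with unlimited memory. For some $k=O(\sqrt{n\log\log n})$ it gives a stateless plan with vanishing regret (Theorem 6).

All assignments are fractional, as in [20]. Our guarantees concern total underdelivery. Section 2.3 shows that a guarantee for each separate contract is impossible under our assumptions.

### 1.2 Related work

Without a forecast, the optimal ratio for online matching is $1-1/e$ [15]. Devanur and Hayes [6] and Vee et al. [20] showed that duals learned from a sample are nearly optimal. Learning prices and allocations from samples has since been studied widely, for example in [8, 11, 19].

The closest work allows the forecast to be wrong. Lavastida et al. [16] bound the loss of proportional weights [2] by the $\ell_1$ distance between the predicted and true counts of each visit type. Jiang, Li and Zhang [12] use the Wasserstein distance between the predicted and true request distributions in each period, and update prices as requests arrive. Both measures pair true visits with similar predicted visits. Value accuracy needs no such pairing. We are not aware of an earlier near-optimal guarantee for stateless plans under this assumption.

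Smoothing prices with independent noise is a standard remedy for instability, but its bounds for general convex functions lose a power of the dimension [7]. We instead search for prices at which the forecast is already smooth, using the idea behind the Borwein–Preiss variational principle [4]. The exponential noise in Theorem 2 follows Kalai and Vempala [14]. Section 6 builds on approximate inclusion–exclusion [13, 17] and on the symmetrization argument for approximate degree [18].

## 2. BACKGROUND AND DEFINITIONS

### 2.1 General framework

There are $n\ge3$ contracts, indexed by $J$. Let $\Delta=\{x\in\mathbb R^J_{\ge0}:\|x\|_1\le1\}$. A *supply node* $i$ has a nonempty compact convex set $X_i\subseteq\Delta$ and a continuous convex cost $F_i:X_i\to\mathbb R$. A *supply* $s$ gives weights $s_i\ge0$ to finitely many nodes, and $|s|=\sum_i s_i$.

An assignment $x_i\in X_i$ delivers $y=\sum_i s_ix_i$. Given demands $d\ge0$, its *shortfall* is $\sum_j(d_j-y_j)_+$, and its total cost is
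$$\sum_i s_iF_i(x_i)+\sum_j(d_j-y_j)_+ .$$
Let $\mathrm{OPT}_s(d)$ be the minimum total cost. The *regret* of an assignment is its total cost minus $\mathrm{OPT}_s(d)$.

In the pre-processing phase we are given $d$, a forecast supply $\hat s$, and an error bound $\varepsilon>0$. We output a *stateless plan*, a rule that chooses $x_i$ from the description $(X_i,F_i)$ alone. The plan is then applied to the true supply $s$, so the arrival order is irrelevant. By convexity, the mean of a random plan costs no more than its expected cost. Our lower bounds therefore also cover servers with shared randomness.

### 2.2 Special cases

A node is *well-structured* if $X_i$ consists of the $x\in\Delta$ supported on a neighborhood $\Gamma(i)\subseteq J$, and $F_i(x)=\sum_jF_{ij}(x_j)$ with each $F_{ij}$ strictly convex. This covers the allocation problem of [20].

*Pure allocation* has the same sets $X_i$, with $F_i=0$. Its *Hall function* is
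$$h_s(S)=\sum_{i:\,\Gamma(i)\cap S\ne\emptyset}s_i .$$
The demands can be met exactly when $\sum_{j\in S}d_j\le h_s(S)$ for all $S\subseteq J$. We then call $d$ *feasible* for $s$.

Budgeted bidders with bids $c_{ij}\le1$ also fit the framework. Take $X_i=\mathrm{conv}(\{0\}\cup\{c_{ij}e_j\}_j)$ and $F_i=0$, and let $d$ be the budgets. The shortfall is then the unspent budget.

### 2.3 Forecast accuracy

DEFINITION 1. *The forecast $\hat s$ is* $\varepsilon$-accurate *for $s$ if $|\mathrm{OPT}_s(d')-\mathrm{OPT}_{\hat s}(d')|\le\varepsilon$ for all $d'\ge0$. In pure allocation, it is* $\varepsilon$-Hall-accurate *if $|h_s(S)-h_{\hat s}(S)|\le\varepsilon\,h_{\hat s}(S)$ for all $S\subseteq J$.*

For prices $\alpha\in\mathbb R^J$, a *best response* $x_i(\alpha)$ maximizes $\langle\alpha,x\rangle-F_i(x)$ over $X_i$. Write
$$y(\alpha)=\sum_is_ix_i(\alpha),\qquad C(\alpha)=\sum_is_iF_i(x_i(\alpha)),\qquad \varphi(\alpha)=\langle\alpha,y(\alpha)\rangle-C(\alpha).$$
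The function $\varphi$ is convex and $|s|$-Lipschitz in $\ell_\infty$. However ties are broken, $y(\alpha)$ is a subgradient of $\varphi$ at $\alpha$. Hats denote the same quantities for $\hat s$.

PROPOSITION 1. *The forecast is $\varepsilon$-accurate if and only if $|\varphi-\hat\varphi|\le\varepsilon$ on $[0,1]^J$.*

PROOF. The shortfall equals $\max_{b\in[0,1]^J}\langle b,d-y\rangle$. The minimax theorem gives
$$\mathrm{OPT}_s(d)=\max_{b\in[0,1]^J}\ \langle b,d\rangle-\varphi(b).\tag{1}$$
For $b\in[0,1]^J$ we also have $\varphi(b)=\max_{d\ge0}\,\langle b,d\rangle-\mathrm{OPT}_s(d)$. One inequality follows from (1), and the other from taking $d=y(b)$. Each of the two formulas preserves a uniform error bound. □

In pure allocation, $\varphi(b)=\int_0^1h_s(\{j:b_j>t\})\,dt$. So additive error $\varepsilon$ in the Hall function implies $\varepsilon$-accuracy.

Accuracy cannot protect every contract. Let the forecast have supply $1/2$ eligible for all contracts, and private supply $1/(2n)$ for each. In the true supply, the common part arrives first and one unknown contract has no private supply. The forecast is $(1/n)$-accurate in both senses, and the demands $d_j=(1-\frac1{2n})/n$ remain feasible. But any online algorithm gives some contract at most $1/(2n)$ of the common supply, and that contract may receive nothing more.

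## 3. ROBUST ALLOCATION PLAN

Throughout this section, $|s|\le1$ and $|\hat s|\le1$.

THEOREM 1. *For every $\hat s$, $d$ and $\varepsilon$, there is a distribution on at most $n+2$ price vectors with the following property. On every supply $s$ for which $\hat s$ is $\varepsilon$-accurate, the stateless plan $x_i=\mathbb E\,x_i(\alpha)$ has regret at most $33(\varepsilon\ln n)^{1/3}$. Ties may be broken arbitrarily.*

This theorem places no bound on pre-processing time.

The difficulty is that accuracy controls the values of $\varphi$, while delivery is its gradient. We first identify prices at which values determine the gradient. We then show that there are enough such prices to build a nearly optimal plan. Set
$$\gamma=(\varepsilon\ln n)^{1/3},\qquad\theta=\varepsilon/\gamma=\gamma^2/\ln n,\qquad Q=[2\gamma,1-2\gamma]^J .$$
The plan $x_i(0)$ minimizes every $F_i$, so it has regret at most one. We may therefore assume $\gamma\le1/4$, which gives $\varepsilon\le\theta\le\gamma$.

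### 3.1 Key property: Flat prices

A random price vector $\alpha\in[\theta,1-\theta]^J$, possibly constant, is *$\kappa$-flat* if
$$\mathbb E\,[\hat\varphi(\alpha+\theta u)+\hat\varphi(\alpha-\theta u)-2\hat\varphi(\alpha)]\le\kappa\qquad\text{for all }u\in[-1,1]^J .$$
This is a property of the forecast alone. Let $y,C,\hat y,\hat C$ be the expectations of $y(\alpha),C(\alpha),\hat y(\alpha),\hat C(\alpha)$.

LEMMA 1. *Let $\hat s$ be $\varepsilon$-accurate. Let $\alpha$ be $\kappa$-flat, with values in $a+[0,\rho]^J$ for some $a\in[0,1]^J$. Put $r=(\kappa+2\varepsilon)/\theta$. Then*
$$\|y-\hat y\|_1\le r\qquad\text{and}\qquad C\le\hat C+r+\rho+\varepsilon .$$

PROOF. Let $u$ be the sign vector of $y-\hat y$. The subgradient inequality and Proposition 1 give
$$\theta\langle u,y(\alpha)\rangle\le\varphi(\alpha+\theta u)-\varphi(\alpha)\le\hat\varphi(\alpha+\theta u)-\hat\varphi(\alpha)+2\varepsilon,$$
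$$-\theta\langle u,\hat y(\alpha)\rangle\le\hat\varphi(\alpha-\theta u)-\hat\varphi(\alpha).$$
Adding these and taking expectations proves the first claim. For the second,
$$C-\hat C=\langle a,y-\hat y\rangle+\mathbb E\langle\alpha-a,\,y(\alpha)-\hat y(\alpha)\rangle+\mathbb E[\hat\varphi(\alpha)-\varphi(\alpha)].$$
The three terms are at most $r$, $\rho$ and $\varepsilon$. □

LEMMA 2. *For each $a\in Q$ there is a constant $11\varepsilon$-flat vector $\alpha$ with $\|\alpha-a\|_\infty\le\gamma$ and $\hat\varphi(\alpha)\ge\hat\varphi(a)$.*

PROOF. Let $p=2\ln n$, and let $\alpha$ *maximize*
$$\hat\varphi(\alpha)-\|\alpha-a\|_p^2/\gamma$$
over $\mathbb R^J$. A maximizer exists because $\hat\varphi$ is Lipschitz. Comparing it with $a$ gives
$$\|\alpha-a\|_p^2/\gamma\le\hat\varphi(\alpha)-\hat\varphi(a)\le\|\alpha-a\|_p .$$
So $\hat\varphi(\alpha)\ge\hat\varphi(a)$ and $\|\alpha-a\|_\infty\le\gamma$. In particular, $\alpha\in[\theta,1-\theta]^J$.

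For $p\ge2$ we have $\|v+w\|_p^2+\|v-w\|_p^2\le2\|v\|_p^2+2(p-1)\|w\|_p^2$ [3]. Also $\|u\|_p^2\le n^{2/p}=e$ for $u\in[-1,1]^J$. Comparing the maximizer with $\alpha\pm\theta u$ therefore gives
$$\hat\varphi(\alpha+\theta u)+\hat\varphi(\alpha-\theta u)-2\hat\varphi(\alpha)\le\frac{4e\,\theta^2\ln n}{\gamma}=4e\,\varepsilon\le11\varepsilon.\qquad\square$$

PROOF OF THEOREM 1. Let $W\subset\mathbb R^{n+1}$ be the set of pairs $(\hat y(\alpha),\hat C(\alpha))$, over all constant $11\varepsilon$-flat $\alpha$ and all best responses. This set is compact.

Fix $b\in[0,1]^J$. Choose $a\in Q$ with $\|a-b\|_\infty\le2\gamma$, and take $\alpha$ from Lemma 2. Then
$$\langle b,\hat y(\alpha)\rangle-\hat C(\alpha)\ge\hat\varphi(\alpha)-3\gamma\ge\hat\varphi(a)-3\gamma\ge\hat\varphi(b)-5\gamma .$$
By the minimax theorem and (1),
$$\min_{(\hat y,\hat C)\in\mathrm{conv}\,W}\ \max_{b\in[0,1]^J}\ \big(\hat C+\langle b,d-\hat y\rangle\big)\le\mathrm{OPT}_{\hat s}(d)+5\gamma .$$
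By Carathéodory's theorem, a minimizer is a mixture of at most $n+2$ points of $W$. The plan uses the corresponding prices with the same weights.

Apply Lemma 1 to each of these prices, with $\rho=0$ and $r=13\gamma$, and average. On the true supply the shortfall rises by at most $13\gamma$. By convexity of the $F_i$, the assignment cost is at most $\hat C+13\gamma+\varepsilon$. Finally $\mathrm{OPT}_{\hat s}(d)\le\mathrm{OPT}_s(d)+\varepsilon$. The regret is at most $31\gamma+2\varepsilon\le33\gamma$. □

If the actual forecast error is $\varepsilon'$, the same proof bounds the regret of this plan by $27\gamma+4\varepsilon'/\theta+2\varepsilon'$. This is affine in $\varepsilon'$. The theorem therefore holds in expectation for a random supply with arbitrary correlations, provided $\mathbb E\,\varepsilon'\le\varepsilon$.

### 3.2 A compact plan for well-structured objectives

For well-structured nodes, one fixed noise distribution makes every price in $Q$ flat. Let $R=\ln(2n)$ and $\tau=\gamma/R$. Let $G$ have independent coordinates, each with density proportional to $e^{-g}$ on $[0,R]$.

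THEOREM 2. *Suppose all nodes are well-structured. Let $a$ minimize the convex function $\mathbb E\,\hat\varphi(a+\tau G)-\langle a,d\rangle$ over $Q$. Whenever $\hat s$ is $\varepsilon$-accurate, the plan $x_i=\mathbb E\,x_i(a+\tau G)$ has regret $O((\varepsilon\ln n)^{1/3})$.*

Thus a server adds fresh noise to the stored prices and then applies the reconstruction rule of [20].

LEMMA 3. *Let node $i$ be well-structured. If $\alpha'_j-\alpha_j\ge\max\{0,\max_k(\alpha'_k-\alpha_k)\}$, then $x_{ij}(\alpha')\ge x_{ij}(\alpha)$.*

PROOF. Call the two best responses $x'$ and $x$, and suppose $x'_j<x_j$. If $x'_k>x_k$ for some $k$, put $v=e_j-e_k$. Otherwise $\|x'\|_1<1$, and we put $v=e_j$. For small $t>0$, both $x'+tv$ and $x-tv$ are feasible. Switching to them changes the sum of the linear terms by $t\langle\alpha'-\alpha,v\rangle\ge0$. By strict convexity, it strictly lowers the sum of the costs. This contradicts optimality. □

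PROOF OF THEOREM 2. Write $\bar y(a)=\mathbb E\,\hat y(a+\tau G)$, which is the gradient of $\mathbb E\,\hat\varphi(a+\tau G)$. We first prove flatness. Let $\|a'-a''\|_\infty\le2\theta$, and put $c=4\theta/\tau\le8\gamma\le2$. Lemma 3 gives
$$\hat y_j(a'+\tau G)\le\hat y_j(a''+\tau(G+ce_j)).$$
For any function $f$ with values in $[0,1]$, the form of the density gives
$$\mathbb Ef(G_j+c)\le e^c\,\mathbb Ef(G_j)+\Pr[G_j>R-c]\le e^c\,\mathbb Ef(G_j)+(e^c-1)/n .$$
Hence $\bar y_j(a')-\bar y_j(a'')\le(e^c-1)(\bar y_j(a'')+1/n)$. Summing over $j$, and then exchanging $a'$ and $a''$, we get
$$\|\bar y(a')-\bar y(a'')\|_1\le4(e^c-1)\le16c\le128\gamma .$$
By convexity, the expected second difference in direction $u$ is at most $\theta\langle u,\bar y(a+\theta u)-\bar y(a-\theta u)\rangle\le128\varepsilon$. So $\alpha=a+\tau G$ is $128\varepsilon$-flat, and Lemma 1 applies with $\rho=\gamma$ and $r=130\gamma$.

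Next we bound the total cost on the forecast. By optimality of $a$, we have $a_j=1-2\gamma$ when $\bar y_j(a)<d_j$, and $a_j=2\gamma$ when $\bar y_j(a)>d_j$. Set $b_j=1$ in the first case, $b_j=0$ in the second, and $b_j=a_j$ otherwise. The forecast shortfall is then $\langle b,d-\bar y(a)\rangle$, and $\|b-\alpha\|_\infty\le3\gamma$. Thus
$$\hat C+\langle b,d-\bar y(a)\rangle\le\langle b,d\rangle-\mathbb E\,\hat\varphi(\alpha)+3\gamma\le\langle b,d\rangle-\hat\varphi(b)+6\gamma\le\mathrm{OPT}_{\hat s}(d)+6\gamma .$$
Lemma 1 and accuracy now give regret $O(\gamma)$. □

## 4. USING A FORECAST OF FEASIBILITY

We turn to pure allocation, with no bound on the total supply. Assume every $d_j>0$, and define
$$D=\sum_jd_j,\qquad\sigma_j=h_{\hat s}(\{j\}),\qquad H=1+\sum_j\frac{d_j}D\ln\frac{\sigma_j}{d_j}.$$
The ratios $\sigma_j/d_j$ also govern the sample size in [20]. For feasible $d$ we have $1\le H\le1+\ln(n|\hat s|/D)$, by Jensen's inequality.

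THEOREM 3. *Let $d$ be feasible for $\hat s$, and let $\eta=\varepsilon H\le1/2$. There are weights $w_j>0$ such that the plan $x_{ij}=w_j/\sum_{k\in\Gamma(i)}w_k$, for $j\in\Gamma(i)$, has shortfall $O(\sqrt{\eta\ln(1/\eta)})\cdot D$ on every supply for which $\hat s$ is $\varepsilon$-Hall-accurate.*

The proof uses the potential
$$\Psi(a)=\sum_is_i\ln\Big(1+\sum_{j\in\Gamma(i)}e^{a_j}\Big).$$
With $w_j=e^{a_j}$, the plan delivers at least $\nabla\Psi(a)$. The gain over Section 3 comes from the fact that both $\Psi$ and $\hat\Psi$ are analytic.

LEMMA 4. *If $\hat s$ is $\varepsilon$-Hall-accurate, then $|\Psi-\hat\Psi|\le\varepsilon\hat\Psi$ everywhere.*

PROOF. Let $S_t$ contain each $j$ independently with probability $1-\exp(-te^{a_j})$. The identity $\ln(1+v)=\int_0^\infty(1-e^{-tv})e^{-t}\,dt/t$ gives
$$\Psi(a)=\int_0^\infty\mathbb E\,h_s(S_t)\,e^{-t}\,\frac{dt}t .$$
This is a nonnegative combination of values of $h_s$, with coefficients independent of $s$. □

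LEMMA 5. *Let $d$ be feasible for $\hat s$. For each $\Lambda>0$ there is an $a$ such that $\hat y=\nabla\hat\Psi(a)$ satisfies $\hat y\le d$ and $\|d-\hat y\|_1\le HD/\Lambda$, and such that $\hat\Psi(a)\le(1+\Lambda)D$.*

PROOF. Let $V(a)=\hat\Psi(a)-\langle a,d\rangle$. Some forecast assignment $x$ delivers exactly $d$, and the logarithm at node $i$ is at least $\langle a,x_i\rangle$. So $V\ge0$. Put $a^0_j=\ln(d_j/\sigma_j)$. Since $\ln(1+v)\le v$, we have $\hat\Psi(a^0)\le D$, and hence $V(a^0)\le HD$.

Let $a$ minimize $V$ subject to $a_j\le a^0_j+\Lambda$ for all $j$. The minimum exists because $\hat\Psi\ge0$ and $d>0$. The optimality conditions say that $\hat y_j\le d_j$, with equality unless $a_j=a_j^0+\Lambda$. By convexity,
$$HD\ge V(a^0)-V(a)\ge\langle\hat y-d,\,a^0-a\rangle=\Lambda\|d-\hat y\|_1 .$$
Finally, $V(a)\le V(a^0)$ gives $\hat\Psi(a)\le\hat\Psi(a^0)+\langle a-a^0,d\rangle\le(1+\Lambda)D$. □

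PROOF OF THEOREM 3. Let $k=\lceil\log_2(1/\eta)\rceil$, so that $\eta k\le1$. Let $\Lambda=H/\sqrt{\eta k}$, and take $a$ from Lemma 5. Put $w_j=e^{a_j}$, $y=\nabla\Psi(a)$ and $T=\{j:y_j<\hat y_j\}$. Writing $y(T)=\sum_{j\in T}y_j$, we have $y(T)\le\hat y(T)\le D$. Define
$$E(z)=(\hat\Psi-\Psi)(a+z\mathbf 1_T).$$
Then $E'(0)=\hat y(T)-y(T)$, so the shortfall is at most $HD/\Lambda+E'(0)$.

For real $z\in[-1,1]$, Lemma 4 and the inequality $\ln(1+ev)\le e\ln(1+v)$ give $|E(z)|\le e\varepsilon(1+\Lambda)D$.

Now let $z$ be complex with $|z|\le2$. Moving from $a$ to $a+z\mathbf 1_T$ changes the logarithm at node $i$ by
$$\ell_i(z)=\ln(1-b_i+b_ie^z),\qquad b_i=\frac{w(\Gamma(i)\cap T)}{1+w(\Gamma(i))}.$$
Rotating by the angle $-\mathrm{Im}(z)/2$ and taking real parts shows that
$$|1-b_i+b_ie^z|\ge\cos(1)\,\min\{1,e^{\mathrm{Re}\,z}\}.$$
So $\ell_i$ is analytic on the disk, with $|\ell_i'|\le b_ie^2/\cos(1)\le14b_i$ and $|\ell_i|\le28b_i$. The supply-weighted sums of the $b_i$ are $y(T)$ and $\hat y(T)$. Hence $|E(z)-E(0)|\le56D$ on the disk.

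By Cauchy's estimate, the degree-$k$ Taylor polynomial $P$ of $E$ at zero is within $56D\,2^{-k}$ of $E$ on $[-1,1]$. Bernstein's inequality states that $|P'(0)|\le k\max_{[-1,1]}|P|$. The shortfall is therefore at most
$$D\Big(\frac H\Lambda+ke\varepsilon(1+\Lambda)+56k2^{-k}\Big)\le63\sqrt{\eta k}\,D.\qquad\square$$

## 5. LOWER BOUNDS

Both constructions give all the true visits a slight common bias. A single visit reveals little about the bias, and guarding against every possible bias is expensive.

### 5.1 General assignment

THEOREM 4. *For all sufficiently small $\varepsilon$ and all $n\ge\varepsilon^{-2}$, there are a forecast $\hat s$ and demands $d$ with the following property. Every stateless plan has regret $\Omega(\min\{1,(\varepsilon\ln n)^{1/3}\})$ on some supply $s$ for which $\hat s$ is $\varepsilon$-accurate. Here $|s|=|\hat s|=1$, all nodes share one polytope, and all costs are affine.*

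We need a fact about random sign vectors, in the spirit of [9].

LEMMA 6. *Let $b,r$ be positive integers, $k=br$ and $\delta=1/(2\sqrt r)$. Suppose $n\ge C\,k11^b\ln(k11^b)$, where $C$ is an absolute constant. Then there are $u_1,\dots,u_k\in\{\pm1\}^n$ such that for every $z\in\{\pm1\}^k$, some probability vector $x^z$ satisfies $\langle u_l,x^z\rangle=\delta z_l$ for all $l$.*

PROOF. We need $n$ points of $\{\pm1\}^k$ whose convex hull contains $[-\delta,\delta]^k$. These will be the columns of the matrix with rows $u_l$. By separation, it suffices that the points meet every halfspace $\{v:\langle c,v\rangle\ge\delta\|c\|_1\}$.

Let $v$ be uniform in $\{\pm1\}^k$, and split the coordinates into $b$ blocks of size $r$. For a block $B$, the sum $S=\langle c_B,v_B\rangle$ is symmetric and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$ we have $S\ge\|c_B\|_2/2\ge\delta\|c_B\|_1$. The blocks are independent, so each halfspace above has measure at least $\rho=11^{-b}$. The net theorem [10] gives $O((k/\rho)\ln(k/\rho))$ points of the cube that meet every halfspace of measure at least $\rho$. □

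PROOF OF THEOREM 4. By ignoring some contracts, we may assume $\varepsilon\ln n\le1$. Let $b=\lfloor(\ln n)/20\rfloor$ and $r=\lceil(\varepsilon b)^{-2/3}\rceil$. Then $k\le2/\varepsilon\le2\sqrt n$ and $11^b\le n^{1/8}$, so Lemma 6 applies for small $\varepsilon$. Moreover, $\varepsilon k\ge2\delta$ and $\delta=\Omega((\varepsilon\ln n)^{1/3})$.

There is one node for each $z\in\{\pm1\}^k$. Its feasible set and cost are
$$X=\{x\in\Delta:|\langle u_l,x\rangle|\le\delta\text{ for all }l\},\qquad F_z(x)=\frac\varepsilon2\sum_{l=1}^k\Big(1-\frac{z_l\langle u_l,x\rangle}\delta\Big)\ge0 .$$
The forecast is uniform on these nodes. Let $d=\mathbb E_z\,x^z$. Then $\|d\|_1=1$, each $\langle u_l,d\rangle=0$, and $\mathrm{OPT}_{\hat s}(d)=0$.

The true supply is uniform conditioned on $z_l=\xi$, for an unknown index $l$ and sign $\xi$. Changing one coordinate of $z$ changes $F_z$ by at most $\varepsilon$ on $X$. By Proposition 1 the forecast is $\varepsilon$-accurate, and so $\mathrm{OPT}_s(d)\le\varepsilon$.

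Fix a plan $x(z)$, and let $c=\mathbb E_{z,l}\,[z_l\langle u_l,x(z)\rangle]/\delta\le1$, with $z$ and $l$ uniform. Choose the true supply by drawing $(l,\xi)$ uniformly. The expected assignment cost is $\varepsilon k(1-c)/2\ge\delta(1-c)$. Since $\|y\|_1\le\|d\|_1$, the shortfall is at least
$$\tfrac12\|y-d\|_1\ge\tfrac12\langle\xi u_l,\,y-d\rangle ,$$
and the right side has expectation $\delta c/2$. The expected regret is thus at least $\delta(1-c)+\delta c/2-\varepsilon\ge\delta/2-\varepsilon$. □

### 5.2 Pure allocation

THEOREM 5. *Let $\varepsilon$ be sufficiently small, and let $3\ln(1/\varepsilon)\le\lambda\le1/\varepsilon$. There are a pure allocation forecast $\hat s$ and demands $d$ feasible for it, with $H=\Theta(\lambda)$, such that the following holds. Every stateless plan has shortfall $\Omega(\sqrt{\varepsilon H})\cdot D$ on some supply for which $d$ is feasible and $\hat s$ is $\varepsilon$-Hall-accurate.*

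PROOF. Set
$$L=\lceil1/\varepsilon\rceil,\qquad m=\lfloor e^\lambda\rfloor\ge L^2,\qquad\beta=\sqrt{(\ln m)/L}\le1,\qquad R=\lceil\beta L/2\rceil .$$
The contracts are the pairs $(\ell,j)\in[L]\times[m]$ and one further contract $*$. For an integer $t$ and $v\in\mathbb Z^m$, let $\Gamma(t,v)=\{(\ell,j):\ell\le t+v_j\}$.

*The forecast.* One unit of supply is eligible for every contract. A second unit is distributed as $\Gamma(t,z)$. Here $t$ is uniform in $[L]$, and the $z_j$ are independent nonpositive integers with $\Pr[z_j=v]$ proportional to $e^{-\beta|v+R|}$. The normalizing constant is at most $\coth(\beta/2)\le5/(2\beta)$, and $\beta R\le\frac12\ln m+1$. So $\Pr[z_j=0]\ge\beta/(7\sqrt m)$. The probability $q$ that no $z_j$ is zero is therefore at most $e^{-\sqrt L/7}$.

Let $d_*=1$ and $d_{\ell,j}=(1-q)/(Lm)$. These demands are feasible: give the first unit to $*$, and split $\Gamma(t,z)$ equally among the $(t,j)$ with $z_j=0$. Every $\sigma_j$ lies in $[1,2]$, so $H=\Theta(\lambda)$. Also $D\le2$.

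*The true supply.* For an unknown $u\in\{0,1\}^m$, replace $\Gamma(t,z)$ by $\Gamma(t,z+u)$. Since
$$\Gamma(t,z)\subseteq\Gamma(t,z+u)\subseteq\Gamma(t+1,z),$$
averaging over $t$ gives $0\le h_s-h_{\hat s}\le1/L$. As $h_{\hat s}\ge1$ on nonempty sets, the forecast is $\varepsilon$-Hall-accurate. The demands remain feasible.

*The shortfall.* Draw $u$ uniformly, and put $b_*=1$ and $b_{\ell,j}=(\ell/L+1-u_j)/2$. The shortfall is at least $\langle b,d-y\rangle$. With $\mu=\mathbb E\,(t/L+1/2)/2\le1$, we have $\mathbb E\langle b,d\rangle=1+(1-q)\mu$.

On the second unit of supply, the plan sees only a function of $t$ and $v=z+u$. Let $g=\frac12\tanh(\beta/2)$, which lies in $[\beta/5,\beta/4]$. Consider a neighbor $(\ell,j)$. Bayes' rule gives two cases.

- If $v_j>-R$, then $\Pr[u_j=0\mid t,v]\le1/2-g$ and $\ell\le t+1$.
- If $v_j\le-R$, then $\Pr[u_j=0\mid t,v]=1/2+g$ and $\ell\le t-R\le t-2gL$.

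In both cases $\mathbb E[b_{\ell,j}\mid t,v]\le(t/L+1/2+1/L-g)/2$. This bound is positive, so it also covers unassigned supply. The first unit contributes at most one to $\langle b,y\rangle$. Thus $\mathbb E\langle b,y\rangle\le1+\mu-(g-1/L)/2$.

The expected shortfall is at least $\beta/10-1/(2L)-q$. For small $\varepsilon$ this is at least $\beta/20=\Omega(\sqrt{\varepsilon H})$. □

## 6. USING OVERLAP COUNTS

In pure allocation, the *overlaps of order $k$* are the numbers $\sum_{i:\,A\subseteq\Gamma(i)}s_i$ for $1\le|A|\le k$. The case $k=1$ is a forecast of degrees, as studied in [1]. We now locate the order at which these counts become useful in the worst case.

THEOREM 6. *Consider pure allocation with $|s|\le1$, and let $0<\delta<1$.*

(a) *For some $k=O\big(\sqrt{n\ln(2\ln n/\delta)}\big)$, the overlaps of order $k$ and the demands determine a stateless plan with regret at most $\delta$.*

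(b) *There is a $c>0$, depending only on $\delta$, such that the following holds whenever $1\le k\le c\sqrt n$. There are demands with total $D=1/2$, and a family of inputs with identical overlaps of order $k$, each of which can meet these demands. Every randomized online algorithm, with unrestricted memory, meets at most $(1-1/e+\delta)D$ of the demand in expectation on one of these inputs.*

PROOF OF (a). Let $\hat s$ be any supply with $|\hat s|\le1$ and the given overlaps. The OR of at most $n$ bits can be approximated pointwise to within $\xi$ by a polynomial of degree $O(\sqrt{n\ln(1/\xi)})$ [5]. Removing the constant term at most doubles the error. Evaluate this polynomial on the indicator of $\Gamma(i)\cap S$, and sum with the supply weights. The result depends only on the overlaps, so $|h_s(S)-h_{\hat s}(S)|\le4\xi$. The forecast is therefore $4\xi$-accurate. Apply Theorem 1 with $4\xi=(\delta/33)^3/\ln n$. □

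For (b), fix an integer $K$ and let $m=\lfloor n/K\rfloor$. We use the contracts $[m]\times[K]$ and give any others demand zero. For nonempty $T\subseteq[K]$, let $\mu_T$ spread one unit of supply equally over the neighborhoods $\{l\}\times T$, $l\in[m]$.

LEMMA 7. *There is a signed supply $\nu_T$, of total absolute weight at most $2k^2/m$, that has the same overlaps of order $k$ as $\mu_T$.*

PROOF. Let $P$ be a polynomial of degree at most $k$ in the indicator of a neighborhood, with $P(\emptyset)=0$ and $|P|\le1$ on all neighborhoods. By linear programming duality, it suffices to show that $|\int P\,d\mu_T|\le2k^2/m$.

Take the union of the sets $\{l\}\times T$, including each independently with probability $t$. Let $p(t)$ be the expected value of $P$ on this union. Then $p$ has degree at most $k$, satisfies $|p|\le1$ on $[0,1]$, and has $p'(0)=m\int P\,d\mu_T$. Markov's inequality for polynomials gives $|p'(0)|\le2k^2$. □

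PROOF OF (b). We work with total demand one, and halve all supplies and demands at the end. Give each contract in $[m]\times[K]$ demand $1/(mK)$. For a permutation $\pi$ of $[K]$, let $T_r=\{\pi(r),\dots,\pi(K)\}$. In phase $r=1,\dots,K$, the supply $\mu_{T_r}/K$ arrives. Assigning it to the column $[m]\times\{\pi(r)\}$ meets all demands. After these phases comes the nonnegative supply
$$\sum_T|\nu_T|-\frac1K\sum_r\nu_{T_r},$$
where absolute values are taken node by node. By Lemma 7, the whole input has the overlaps of $\sum_T|\nu_T|$, which do not depend on $\pi$. The last part has weight at most $2^{K+2}k^2/m$.

We finish with the usual argument for the triangular instance [15]. Draw $\pi$ uniformly. In phase $r$ the algorithm cannot distinguish the columns in $T_r$. For $l\ge r$, column $\pi(l)$ therefore receives at most $1/(K(K-r+1))$ in expectation during that phase. The expected demand met in the $K$ phases is at most
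$$\frac1K\sum_{l=1}^K\min\Big\{1,\sum_{r=1}^l\frac1{K-r+1}\Big\},$$
which tends to $1-1/e$ as $K$ grows. Choose $K$ so that this is at most $1-1/e+\delta/2$. Then choose $c$ so small that $n\ge K$ and the last part has weight at most $\delta/2$. The total supply is at most two, so halving gives $|s|\le1$ and $D=1/2$. □

## 7. CONCLUSION

A forecast need not describe individual visits correctly in order to support stateless serving. It is enough to predict the offline optimum, for all demands, with error well below $1/\log n$. The plan should then use prices at which the forecast's dual function is flat, because at those prices the predicted values nearly determine the true delivery.

Three questions remain open. We do not know whether the plan of Theorem 1 can be found in polynomial time. For well-structured objectives, we do not know whether the cube root can be improved toward a square root. Finally, Theorems 4 and 5 concern stateless plans, and we do not know whether memory can remove the dependence on $n$ altogether.

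## 8. REFERENCES

[1] A. Aamand, J. Y. Chen, and P. Indyk. (Optimal) online bipartite matching with degree information. In *NeurIPS*, 2022.

[2] S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

[3] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

[4] J. M. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.*, 303, 1987.

[5] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

[6] N. R. Devanur and T. P. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

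[7] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 22, 2012.

[8] M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

[9] A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*, 28, 2002.

[10] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

[11] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? In *STOC*, 2016.

[12] J. Jiang, X. Li, and J. Zhang. Online stochastic optimization with Wasserstein based non-stationarity. arXiv:2012.06961, 2020.

[13] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16, 1996.

[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71, 2005.

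[15] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

[16] T. Lavastida, B. Moseley, R. Ravi, and C. Xu. Learnable and instance-robust predictions for online matching, flows and load balancing. In *ESA*, 2021.

[17] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

[18] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4, 1994.

[19] Y. Teng and Y. Wang. Learning anonymous pricing for online resource allocation. arXiv:2606.26651, 2026.

[20] E. Vee, S. Vassilvitskii, and J. Shanmugasundaram. Optimal online assignment with forecasts. In *EC*, 2010.
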